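\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\tr}{tr}

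\title{Robust two-level Schwarz preconditioning with small coarse spaces
for monotone convection-diffusion schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that two-level Schwarz methods for monotone discretizations of
convection-diffusion equations can be made robust without enlarging the coarse
space, provided that the subdomains are adapted to the matrix. For every
nonsingular M-matrix of order $N$ and every $2\le m\le N$, we construct
subdomains of at most $m$ unknowns with $O(\log^2m)$-fold overlap, and an
aggregation coarse space of dimension at most $9N/m$. With exact local and
coarse solves, the hybrid Schwarz iteration converges in a weighted norm with
factor $1-c(\log m)^{-6}(\log N)^{-2}$. For upwind finite volumes on Cartesian
or shape-regular simplicial meshes, the factor is $1-c(\log m)^{-8}$. It does
not depend on the P\'eclet number, the contrast, the velocity field or the
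number of subdomains. Indefinite problems and pure transport are included
whenever the matrix is nonsingular.

The subdomains are clusters of unknowns with similar harmonic measures. Their
construction is deterministic. It takes as input positive supersolutions of the
system and of its adjoint, which in general cost one global solve each. For
pure transport, we prove that the coarse dimension $N/m$ is optimal up to
logarithmic factors and that no coarse space can achieve the same on cubic
subdomains. The results are theoretical, with large constants, and they do not
cover discretizations whose matrices are not M-matrices.
\end{abstract}

\section{Introduction}

Stationary transport of a solute or of heat by a given flow is described by a
convection-diffusion equation. In subsurface and plasma applications, the
diffusion coefficient varies over many orders of magnitude, the flow may
recirculate or be compressible, and convection dominates in large parts of the
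domain. The discrete systems are then far from symmetric, and one would like
parallel solvers whose performance can be guaranteed regardless of the
coefficients.

A two-level domain decomposition method for a system with $N$ unknowns is
judged by three numbers: the size $m$ of its subdomains, the dimension $n$ of
its coarse space, and the iteration count. For the Poisson equation, a bounded
number of coarse functions per subdomain, i.e., $n\sim N/m$, gives a scalable
method \cite{Nicolaides,ToselliWidlund}. The classical extension to
convection-diffusion requires a coarse mesh that is fine enough in relation to
the convection \cite{CaiWidlund}. Spectral coarse spaces
\cite{Spillane,Krzysik} and their non-symmetric variants
\cite{AlDaas,Bootland,NatafParolin} gain robustness by adding as many local
eigenfunctions as the problem demands. The dependence on the coefficients is
thereby moved into $n$.

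Our starting point is the work of Holbach, Bastian and Scheichl \cite{HBS},
who use the multiscale spectral generalized finite element space of \cite{Ma}
as the coarse space of a hybrid restricted additive Schwarz method. Their
experiments show low iteration counts and small coarse spaces for high
contrast, high P\'eclet numbers and up to $10^5$ subdomains. The method also
works for an indefinite problem, on which a partition of unity coarse space
fails, and for vanishing diffusion. Their convergence theorem is confined to
coercive problems in the continuous setting, and its bound on the number of
local eigenfunctions grows with the P\'eclet number and the contrast. They
leave the theory of the iteration open for indefinite problems and in the
vanishing-diffusion limit. In their transport experiment, the coarse dimension
grows and then levels off, which they attribute to the discretization error.

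This raises the question whether a Schwarz method can have small subdomains, a
coarse space of the size needed for the Poisson equation, and fast convergence,
all at once and for all coefficients. We answer it, up to logarithmic factors,
for discretizations that lead to M-matrices, such as the cell-centered upwind
finite volume scheme. On cubic subdomains the answer is negative, for every
coarse space. If the subdomains are computed from the matrix, it is positive in
every space dimension, and weighted indicator functions suffice as a coarse
basis. The method is thus different from that of \cite{HBS}, and we prove no
new convergence bound for the latter.

Several lines of work are close to ours. The algebraic theory of Schwarz
methods for M-matrices \cite{FrommerSzyld} gives convergence, but no uniform
rate. Notay \cite{Notay2012,Notay2020} reduces the convergence of
non-symmetric two-grid methods to an approximation property, and he controls
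this property for upwind matrices by checking the quality of each aggregate.
With a point smoother, however, aggregates of size $m$ cost a power of $m$
already for the Poisson equation. Reduction-based multigrid for upwind schemes
is analyzed in \cite{Manteuffel}. The directed Laplacian solvers of
\cite{Cohen} run in nearly linear time, which is a better bound on the total
work than anything proved here. They operate on sparsified Schur complements
and do not provide a decomposition into subdomain problems. Adapting clusters
to the flow has been proposed for hierarchical matrices in \cite{Saunier},
where the velocity is smooth and non-vanishing and the clusters are tubes
through the entire domain. Clustering by distances computed from the matrix is
familiar from algebraic multigrid \cite{RonSafroBrandt}. We are not aware of an
earlier result that combines $n=O(N/m)$ with a polylogarithmic iteration count
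uniformly over all M-matrices.

The contributions of this paper are:
\begin{enumerate}[noitemsep]
\item for every nonsingular M-matrix, given positive supersolutions of the
system and its adjoint, a polynomial-time construction of subdomains of size at
most $m$ with $O(\log^2m)$-fold overlap and of at most $9N/m$ aggregates, for
which the two-level iteration converges in a weighted norm with factor
$1-c(\log m)^{-6}(\log N)^{-2}$ (Theorem~\ref{th:main});
\item the factor $1-c(\log m)^{-8}$ for nonsingular upwind finite volume
systems on meshes with small separators, together with an $L^2$ error estimate
whose constants are independent of $N$ and of the coefficients; for general
compressible flows, the error is measured relative to the supersolution
(Corollary~\ref{co:fv}); and
\item a lower bound for pure transport, valid for all coarse spaces and Krylov
methods, which shows that $n\sim N/m$ is optimal up to logarithmic factors and
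cannot be reached with cubic subdomains (Theorem~\ref{th:lower}).
\end{enumerate}
Section~\ref{sec:model} fixes the setting. Section~\ref{sec:method} contains
the construction and the convergence proof in algebraic form. The finite volume
scheme is treated in Section~\ref{sec:disc} and the lower bound in
Section~\ref{sec:lower}.

\section{Governing equations}
\label{sec:model}

On a bounded polyhedral domain $\Omega\subset\R^d$, $d\ge2$, we are interested
in the equation
\begin{equation}\label{eq:pde}
  \divergence(-a\nabla u+\mat b u)=f,
\end{equation}
with a bounded diffusion coefficient $a\ge0$ and a Lipschitz velocity field
$\mat b$. Dirichlet data are given on one part of the boundary. On the
remaining part, the normal velocity is non-negative and the diffusive flux is
prescribed. A monotone discretization yields a system
\begin{equation}\label{eq:system}
  \mat Bu=F,\qquad u,F\in\R^V,\quad V=\{1,\dots,N\},
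\end{equation}
where $\mat B$ is a \emph{nonsingular M-matrix}: its off-diagonal entries are
non-positive and $\mat B^{-1}\ge0$. Every principal submatrix then has the same
properties. Until Section~\ref{sec:disc}, we use nothing else about
\eqref{eq:pde}. Inequalities, products, quotients and absolute values of
vectors are taken entrywise, $\preceq$ is the order of symmetric matrices, and
logarithms are natural.

We call two vectors $\rho,w\in\R^V$ an \emph{admissible pair} if
\begin{equation}\label{eq:pair}
  \rho>0,\qquad w>0,\qquad \mat B\rho\ge0,\qquad \mat B\tp w\ge0 .
\end{equation}
Such pairs exist, e.g., $\rho=\mat B^{-1}\one$ and
$w=\mat B^{-\mathsf T}\one$. The scaled M-matrix
$\mat L:=\diag(w)\,\mat B\diag(\rho)$ has non-negative row sums and
non-negative column sums
\begin{equation*}
  s:=\mat L\tp\one=\rho\,(\mat B\tp w).
\end{equation*}

The sparsity of $\mat B$ enters through a single number. Fix an integer
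$2\le m\le N$. A \emph{splitting of order} $N_0\ge m$ is a partition of $V$
into a set $\Gamma$ and \emph{pieces} $V_\alpha$ such that $\mat B_{xy}=0$
whenever $x$ and $y$ lie in different pieces, and
\begin{equation}\label{eq:splitting}
  \abs{\Gamma}\le\frac Nm,\qquad
  \sum_\alpha\abs{\partial V_\alpha}\le\frac Nm,\qquad
  \abs{V_\alpha\cup\partial V_\alpha}<N_0\quad\text{for all }\alpha,
\end{equation}
where $\partial V_\alpha:=\{z\in\Gamma:\mat B_{xz}\ne0\text{ for some }
x\in V_\alpha\}$. Every matrix has the trivial splitting with
$\Gamma=\emptyset$, one piece and $N_0=N+1$. On meshes, we will be able to take
$N_0\le Cm^d$. The pieces are not the subdomains of the method. They only
localize its construction.

\section{A two-level hybrid Schwarz method on adapted subdomains}
\label{sec:method}

Throughout this section, we fix $m$, an admissible pair and a splitting of
order $N_0$. The convergence result is Theorem~\ref{th:main} at the end of the
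section.

The subdomains are the members of $J$ partitions $\cP_1,\dots,\cP_J$ of $V$,
one of which consists of singletons. Hence every unknown lies in exactly $J$
subdomains, counted with multiplicity, and the constant $1/J$ serves as a
partition of unity. Let $\mat R_\omega$ be the restriction to
$\omega\subset V$ and $\mat B_\omega:=\mat R_\omega\mat B\mat R_\omega\tp$. The
one-level preconditioner is
\begin{equation*}
  \mat M_1:=\frac1J\sum_{i=1}^J\sum_{\omega\in\cP_i}
  \mat R_\omega\tp\mat B_\omega^{-1}\mat R_\omega\ \ge0 .
\end{equation*}
The coarse level is given by disjoint non-empty \emph{aggregates}
$G_1,\dots,G_n\subset V$, which need not cover $V$. Let
$\mat G\in\R^{N\times n}$ have their indicator vectors as columns. The coarse
trial and test functions are the columns of
\begin{equation}\label{eq:coarse}
  \Phi:=\diag(\rho)\,\mat G\qquad\text{and}\qquad
  \Psi:=\mat M_1\tp\diag(\zeta)\,\mat G,\qquad\text{where }
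  \zeta:=\mat M_1^{-\mathsf T}w .
\end{equation}
One iteration consists of a damped Schwarz step and a multiplicative
Petrov--Galerkin coarse correction:
\begin{subequations}\label{eq:iteration}
\begin{align}
  u^{(k+\frac12)}&:=u^{(k)}+\tfrac12\mat M_1\big(F-\mat Bu^{(k)}\big),\\
  u^{(k+1)}&:=u^{(k+\frac12)}
   +\Phi(\Psi\tp\mat B\Phi)^{-1}\Psi\tp\big(F-\mat Bu^{(k+\frac12)}\big).
\end{align}
\end{subequations}
Both inverses exist by Lemma~\ref{le:basic} below.

\subsection{The random walk of the Schwarz step}

Add an absorbing state $\dagger$ to $V$ and extend all vectors by
$v(\dagger)=0$. Let $(X_t)_{t\ge0}$ be the Markov chain that moves from
$x\in V$ to $y\in V\setminus\{x\}$ with probability
$\mat P_{xy}:=-\mat L_{xy}/\mat L_{xx}$, and to $\dagger$ with the remaining
probability; we set $\mat P_{xx}:=0$. Since $\mat L$ is a nonsingular M-matrix,
$\mat P$ has spectral radius less than one, so the walk is absorbed almost
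surely. We write $\Prob_x$ and $\E_x$ for the walk started at $x$.

Let $\omega_i(x)$ be the member of $\cP_i$ that contains $x$, and let
$\omega_i(\dagger):=\emptyset$. The time at which the walk next leaves its
current member of $\cP_i$ is
\begin{equation*}
  \varsigma_i(t):=\min\{t'>t:\ X_{t'}\notin\omega_i(X_t)\}.
\end{equation*}
Let $I_0,I_1,\dots$ be uniformly distributed on $\{1,\dots,J\}$, independent of
each other and of $X$, and put
\begin{equation*}
  \sigma_0:=0,\qquad \sigma_{j+1}:=\varsigma_{I_j}(\sigma_j),\qquad
  Y_j:=X_{\sigma_j}.
\end{equation*}
We call $(Y_j)$ the \emph{Schwarz chain} and denote its substochastic
transition matrix on $V$ by $\mat T$. Let $\cF_t$ be generated by
$X_0,\dots,X_t$ and by those $I_j$ with $\sigma_j<t$. The walk is Markov with
respect to $(\cF_t)$, the $\sigma_j$ are stopping times, and the whole process
starts afresh at each $\sigma_j$. The number of Schwarz steps needed to reach a
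time $\tau$ is
\begin{equation*}
  \Theta(\tau):=\min\{j:\sigma_j\ge\tau\}.
\end{equation*}
It is $\cF_\tau$-measurable if $\tau$ is a stopping time. Finally, we set
\begin{equation*}
  \mat A:=\mat I-\mat T,\qquad \nu:=\rho\,\zeta,\qquad
  (v,v')_\nu:=\sum_{x\in V}\nu_xv(x)v'(x),\qquad \en(v):=(\mat Av,v)_\nu .
\end{equation*}

\begin{lemma}[Energy identity]\label{le:basic}
The matrices $\mat M_1$ and $\Psi\tp\mat B\Phi$ are nonsingular, $\nu>0$, and
\begin{equation}\label{eq:A}
  \mat A=\diag(\rho)^{-1}\mat M_1\mat B\diag(\rho),\qquad
  \nu\tp\mat T=\nu\tp-s\tp\le\nu\tp .
\end{equation}
For $v\in\R^V$ and $g_v(x):=\E_x\big(v(Y_1)-v(x)\big)^2$, we have
\begin{equation}\label{eq:energy}
  \nu\tp g_v+\sum_{x\in V}s_xv(x)^2=2\,\en(v)
  \qquad\text{and}\qquad \norm{\mat Av}_\nu^2\le2\,\en(v).
\end{equation}
In particular, $\en$ is positive definite.
\end{lemma}

\begin{proof}
For $x\in\omega$, the expected value of $v$ at the first exit of the walk from
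$\omega$ is $v(x)-(\mat L_\omega^{-1}\mat R_\omega\mat Lv)(x)$. Averaging over
the partitions gives the first identity in \eqref{eq:A}, since the scaling by
$w$ cancels. The Schwarz chain is absorbed almost surely. Hence
$\mat A^{-1}=\sum_j\mat T^j$ exists and $\mat M_1$ is nonsingular. Next,
\begin{equation*}
  \nu\tp\mat A=\zeta\tp\mat M_1\mat B\diag(\rho)
  =w\tp\mat B\diag(\rho)=s\tp,
\end{equation*}
so that $\nu\tp=\sum_js\tp\mat T^j$. From $\one\tp\mat L=s\tp$ we get
$\sum_j(s\tp\mat P^j)_x=\mat L_{xx}>0$. The partition into singletons gives
$\mat T\ge\mat P/J$, and therefore $\nu>0$.

The identity in \eqref{eq:energy} follows from
$g_v=\mat T(v^2)-2v\,\mat Tv+v^2$ and \eqref{eq:A}. The inequality follows from
it, because $(\mat Av)^2\le g_v$ by Jensen's inequality. As $\mat A$ is
nonsingular, $\en$ is positive definite. Thus
$\Psi\tp\mat B\Phi=\mat G\tp\diag(\nu)\mat A\mat G$ has a positive definite
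symmetric part.
\end{proof}

Our aim is to approximate every $v$ in the norm $\norm{\cdot}_\nu$ by a vector
in the range of $\mat G$, with a squared error of at most a polylogarithmic
multiple of $\en(v)$. The guiding idea is that two unknowns may share an
aggregate if the Schwarz chains started from them reach similar distributions
after few steps. We measure similarity on a sequence of scales. Where many
unknowns are similar, they form an aggregate. Where few are, they fit into a
subdomain, and these subdomains carry the Schwarz chain to the next scale.

\subsection{Harmonic distances}

For $D\subset V$, let $\tau_D:=\min\{t\ge0:X_t\in D\cup\{\dagger\}\}$. The
\emph{harmonic measure} $H_D(x)=H_D(x,\cdot)$ is the law of $X_{\tau_D}$ under
$\Prob_x$. In multigrid terms, it consists of the weights of ideal
interpolation from $D$. With $\tv{\cdot}:=\frac12\norm{\cdot}_1$, we define a
pseudometric on $V\setminus\Gamma$ by
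\begin{equation*}
  d_D(x,y):=\begin{cases}
  \tv{H_D(x)-H_D(y)}&\text{if $x$ and $y$ lie in the same piece,}\\
  1&\text{otherwise.}\end{cases}
\end{equation*}
If $D'\subset D$, then $H_{D'}(x)=\sum_zH_D(x,z)H_{D'}(z)$. Since Markov
kernels do not increase total variation,
\begin{equation}\label{eq:monotone}
  d_{D'}\le d_D\qquad\text{for }D'\subset D.
\end{equation}

We pass from one scale to the next by deleting a subset of $D$. Call
$\Lambda\subset D$ \emph{thin in $D$} if
$H_{D\setminus\{z\}}(z,\Lambda)\le\frac12$ for all $z\in\Lambda$. Thin sets
correspond to strongly diagonally dominant blocks of a Schur complement, and
the following selection argument is known from Laplacian solvers
\cite{Cohen,Kyng}.

\begin{lemma}[Thin sets]\label{le:thin}
Every $W\subset D$ contains a set $\Lambda$ that is thin in $D$ and satisfies
$\abs\Lambda\ge\abs W/8$.
\end{lemma}

\begin{proof}
Put each point of $W$ into $W'$ independently with probability $\frac14$.
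Since $H_{D\setminus\{z\}}(z,z)=0$, the quantity
\begin{equation*}
  \abs{W'}-2\sum_{z\in W'}H_{D\setminus\{z\}}(z,W')
\end{equation*}
has mean at least $\abs W/4-\abs W/8$. The method of conditional expectations
finds a set $W'$ for which it is at least $\abs W/8$. The quantity is a lower
bound for the size of the thin set
$\Lambda:=\{z\in W':H_{D\setminus\{z\}}(z,W')\le\frac12\}$.
\end{proof}

The next lemma is the source of the coefficient independence. However long the
walk takes to reach the next scale, its quadratic variation in the harmonic
distance is only logarithmic. The proof uses uniform convexity as in the
martingale inequalities of \cite{Pisier}; entropy plays a similar role for
random walks in \cite{BDKY}. We need the following fact (\cite{BCL}, see also
\cite[Chapter~5]{Beck}): for $1<p\le2$, the function
$\varphi:=\norm{\cdot}_p^2$ satisfies, in any dimension,
\begin{equation}\label{eq:convex}
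  \varphi(h')\ge\varphi(h)+\nabla\varphi(h)\cdot(h'-h)+(p-1)\norm{h'-h}_p^2 .
\end{equation}
From now on, $\lambda:=\max\{2,\log N_0\}$.

\begin{lemma}[Quadratic variation]\label{le:variation}
Let $\Gamma\subset D$, let $\Lambda\subset D\setminus\Gamma$ be thin in $D$,
and let $x\in V\setminus\Gamma$. For all stopping times
$0=t_0\le t_1\le\dots\le\tau_{D\setminus\Lambda}$,
\begin{equation*}
  \E_x\sum_{j\ge0}\tv{H_D(X_{t_{j+1}})-H_D(X_{t_j})}^2\le10\,\lambda .
\end{equation*}
\end{lemma}

\begin{proof}
Let $Z_t$ be the first point of $D\cup\{\dagger\}$ that the walk visits at or
after time $t$. By the strong Markov property,
\begin{equation}\label{eq:condlaw}
  h_j:=H_D(X_{t_j})=\E_x\big[\delta_{Z_{t_j}}\,\big|\,\cF_{t_j}\big].
\end{equation}
After deleting consecutive repetitions, the sequence $(Z_t)$ is a Markov chain
that moves from $z\in D$ according to $H_{D\setminus\{z\}}(z)$. A value in
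$\Lambda$ is thus followed by another value in $\Lambda$ with probability at
most $\frac12$. The first value outside $\Lambda$ is kept until time
$\tau_{D\setminus\Lambda}$. Hence the expected number of changes of $Z_t$ up to
this time is at most $1+\frac12+\frac14+\dots$, and
\begin{equation}\label{eq:changes}
  \sum_{j\ge0}\Prob_x\big(Z_{t_{j+1}}\ne Z_{t_j}\big)\le2 .
\end{equation}

Take $p:=\lambda/(\lambda-1)$. For a probability vector $h$, we have
$0\le\varphi(h)\le1$, and the entries $2\norm h_p^{2-p}h(z)^{p-1}$ of
$\nabla\varphi(h)$ lie in $[0,2]$. By \eqref{eq:condlaw},
\begin{equation*}
  \E_x\big[\nabla\varphi(h_j)\cdot(h_{j+1}-h_j)\big]
  =\E_x\big[\nabla\varphi(h_j)\cdot(\delta_{Z_{t_{j+1}}}-\delta_{Z_{t_j}})\big]
  \ge-2\,\Prob_x\big(Z_{t_{j+1}}\ne Z_{t_j}\big).
\end{equation*}
We apply \eqref{eq:convex} to $h_j$ and $h_{j+1}$, take expectations and sum
over $j$. With \eqref{eq:changes}, this gives
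\begin{equation*}
  (p-1)\,\E_x\sum_{j\ge0}\norm{h_{j+1}-h_j}_p^2\le1+4 .
\end{equation*}
Let $V_\alpha$ be the piece containing $x$. Since
$\Gamma\subset D\setminus\Lambda$, all $h_j$ are supported in
$V_\alpha\cup\partial V_\alpha\cup\{\dagger\}$, which has at most $N_0$ points.
On this set,
$\norm{\cdot}_1\le N_0^{1/\lambda}\norm{\cdot}_p\le\mathrm e\norm{\cdot}_p$.
The claim follows from $p-1\ge1/\lambda$ and $5\mathrm e^2/4<10$.
\end{proof}

\subsection{Construction of the subdomains}

We fix the parameters
\begin{equation}\label{eq:parameters}
  \ell:=\Big\lceil\frac{\log m}{\log(8/7)}\Big\rceil,\quad
  q:=\Big\lceil\frac{\log(m\ell)}{\log(10/9)}\Big\rceil,\quad
  j_0:=\Big\lfloor\frac{\log m}{\log(4/3)}\Big\rfloor+1,\quad
  r:=\frac1{8j_0},\quad J:=q\ell .
\end{equation}
Thus $\ell$, $q$ and $1/r$ are $O(\log m)$. A point of a pseudometric space is
\emph{padded} in a partition if its closed $r$-ball lies in a single member.
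The next lemma is a weighted version of the ball growing technique of
\cite{AwerbuchPeleg,LinialSaks}.

\begin{lemma}[Padded partitions]\label{le:padded}
Let $U$ be a finite pseudometric space in which every closed ball of radius
$\frac14$ has at most $m$ points. Then there are $q$ partitions of $U$, each
member of which lies in such a ball, and a set $E\subset U$ with
$\abs E\le\abs U/(m\ell)$, such that every point of $U\setminus E$ is padded in
at least $q/2$ of the partitions.
\end{lemma}

\begin{proof}
Given positive weights on $U$, we build one partition as follows. Start with
$W:=U$, pick $x\in W$ of maximal weight, and let $W_j$ be the set of points of
$W$ within distance $2jr$ of $x$. The weight of $W_{j_0}$ is at most $m$ times
that of $W_0$, and $(4/3)^{j_0}>m$. Hence there is $j<j_0$ such that $W_{j+1}$
weighs at most $\frac43$ times as much as $W_j$. Call $W_j$ a \emph{core},
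remove $W_{j+1}$ from $W$, and repeat until $W$ is empty.

The cores carry at least three quarters of the total weight, and different
cores are more than $2r$ apart. Their closed $r$-neighborhoods in $U$ are
therefore disjoint, and each lies in a ball of radius $2j_0r=\frac14$. These
neighborhoods, completed by singletons, form a partition in which all core
points are padded.

Start with unit weights and apply this procedure $q$ times, doubling after each
round the weights of the points outside the cores. The final total weight is at
most $(5/4)^q\abs U$. Let $E$ be the set of points that were outside the cores
in more than $q/2$ rounds. Each of them has weight at least $2^{q/2}$, so
$\abs E\le(9/10)^q\abs U\le\abs U/(m\ell)$.
\end{proof}

The construction has $\ell$ stages. Besides the partitions, it produces
disjoint sets $S$ called \emph{seeds}, from which the aggregates will be grown.
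Each seed has a \emph{center} $x_S$ and a \emph{target} $D_S\subset V$. Stage
$l$ starts from a set $U_l\subset V\setminus\Gamma$ of active unknowns and a
set $D_l\subset V$ with the following properties:
\begin{enumerate}[label=(I\arabic*),noitemsep]
\item $V\setminus U_l\subset D_l$;
\item every closed ball of radius $\frac14$ in $(U_l,d_{D_l})$ has at most $m$
points;
\item $\abs{D_l\cap U_l}\le(7/8)^lN$.
\end{enumerate}
These hold for $U_0:=V\setminus\Gamma$ and $D_0:=V$, because distinct points
have $d_V$-distance one. For $l=0,\dots,\ell-1$, we perform three steps.
\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Apply Lemma~\ref{le:padded} to $(U_l,d_{D_l})$ and call the exceptional
set $E_l$. Complete the $q$ partitions to partitions of $V$ by singletons.
\item Use Lemma~\ref{le:thin} to choose $\Lambda_l\subset D_l\cap U_l$, thin in
$D_l$, with $\abs{\Lambda_l}\ge\abs{D_l\cap U_l}/8$. Set
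$D_l':=(D_l\setminus\Lambda_l)\cup E_l$.
\item Let $W:=U_l\setminus E_l$. As long as there is $x\in W$ for which
$S:=\{y\in W:d_{D_l'}(x,y)\le\frac14\}$ has at least $m$ points, declare $S$ a
seed with center $x$ and target $D_l'$, and remove it from $W$. Let $U_{l+1}$
be what remains of $W$, and set $D_{l+1}:=D_l'\cup(V\setminus U_{l+1})$.
\end{enumerate}
Property (I1) for $l+1$ is immediate. Property (I2) follows from the stopping
criterion of Step~3 and from \eqref{eq:monotone}, since $D_l'\subset D_{l+1}$.
Property (I3) follows from
$D_{l+1}\cap U_{l+1}\subset(D_l\cap U_l)\setminus\Lambda_l$.

We have now defined $J=q\ell$ partitions. Their members have at most $m$
points, and the partitions of stage $0$ consist of singletons. The seeds found
so far lie in $D_\ell$, and there are at most $N/m$ of them. Every other point
$z$ of $D_\ell$ is declared a seed $\{z\}$ with center $z$ and target $V$. Such
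a point belongs to $\Gamma$, to $\bigcup_lE_l$ or to $D_\ell\cap U_\ell$, and
each of these three sets has at most $N/m$ points. Hence
\begin{equation}\label{eq:seeds}
  \text{the seeds partition $D_\ell$; at most $3N/m$ lie in the pieces and at
  most $N/m$ in $\Gamma$.}
\end{equation}
Each seed outside $\Gamma$ is contained in a single piece.

\begin{lemma}[Hitting estimate]\label{le:hitting}
Let $K_0:=2\ell(1+10\lambda r^{-2})$. For all $x\in V$ and $0\le l<\ell$,
\begin{equation*}
  \E_x\,\Theta(\tau_{D_l'})\le K_0 .
\end{equation*}
In particular, $\E_x\,\Theta(\tau_{D_\ell})\le K_0$.
\end{lemma}

\begin{proof}
Write $\tau:=\tau_{D_l'}$ and $\Theta:=\Theta(\tau)$, and assume
$x\notin D_l'$, since otherwise $\Theta=0$. By (I1) and
$\Lambda_l\subset U_l$, we have $V\setminus D_l'\subset U_l\setminus E_l$.
Before time $\tau$, the walk thus stays in $U_l\setminus E_l$, and hence in one
piece.

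Call a step $j<\Theta$ \emph{good} if $\cP_{I_j}$ is a partition of stage $l$
in which $Y_j$ is padded. The event $\{j<\Theta\}$ and the point $Y_j$ are
independent of $I_j$, and at least $q/2$ of the $q\ell$ values of $I_j$ make
the step good. The expected number of good steps is therefore at least
$\E_x\Theta/(2\ell)$.

If step $j$ is good and $j+1<\Theta$, then $Y_{j+1}$ is a point of $U_l$
outside $\omega_{I_j}(Y_j)$. It lies in the same piece as $Y_j$, so
$\tv{H_{D_l}(Y_{j+1})-H_{D_l}(Y_j)}>r$. With $t_j:=\min\{\sigma_j,\tau\}$, the
number of good steps is consequently at most
\begin{equation*}
  1+r^{-2}\sum_{j\ge0}\tv{H_{D_l}(X_{t_{j+1}})-H_{D_l}(X_{t_j})}^2 .
\end{equation*}
Since $\tau\le\tau_{D_l\setminus\Lambda_l}$, Lemma~\ref{le:variation} bounds
the expectation of this expression by $1+10\lambda r^{-2}$. The last assertion
follows from $D_{\ell-1}'\subset D_\ell$.
\end{proof}

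Note that the estimate for stage $l$ uses only the subdomains of that stage. No
constant is compounded from one scale to the next.

\subsection{Construction of the coarse space}

We treat $\{\dagger\}$ as an additional seed with center $\dagger$ and target
$V$; it is not counted in \eqref{eq:seeds}. Let
$K_1:=\max\{J,\lceil8K_0\rceil\}$, and define for $x\in V$ a probability
distribution on the seeds by
\begin{equation}\label{eq:pi}
  \pi_x(S):=\Prob_x\big(X_{\tau_{D_\ell}}\in S\ \big|\
  \Theta(\tau_{D_\ell})\le K_1\big).
\end{equation}
By Lemma~\ref{le:hitting} and Markov's inequality, the conditioning event has
probability at least $\frac78$. If $x$ lies in a seed, then $\pi_x$ is
concentrated on this seed.

\begin{lemma}[Approximation by seed values]\label{le:seed}
For every $v\in\R^V$, there are numbers $c_S$ with $c_{\{\dagger\}}=0$ such
that
\begin{equation*}
  \sum_{x\in V}\nu_x\sum_S\pi_x(S)\,\big(v(x)-c_S\big)^2\le330\,K_1^2\,\en(v).
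\end{equation*}
\end{lemma}

\begin{proof}
The walk may hit a target in the middle of a Schwarz step, at a point where
$\en$ gives no control on $v$. We therefore follow it a little longer, by a
rule that does not depend on the indices $I_j$. Let
$\varsigma(t):=\max_i\varsigma_i(t)$. For a seed $S$, let $\mu_S$ be the law of
$X_{\varsigma(\tau_{D_S})}$ under $\Prob_{x_S}$, and let $c_S$ be a median of
$v$ under $\mu_S$. Then $c_{\{\dagger\}}=0$.

Fix $x\in V$ and start the walk at $x$. Let $\tau_1:=\tau_{D_\ell}$, and let
$S$ now denote the random seed that contains $X_{\tau_1}$. Let $\tau_2$ be the
first time $t\ge\tau_1$ with $X_t\in D_S\cup\{\dagger\}$, and let
$\tau_3:=\varsigma(\tau_2)$. Write $\Theta_1:=\Theta(\tau_1)$ and
$\Theta_2:=\Theta(\tau_2)$.

\emph{Comparison of $c_S$ with $v(X_{\tau_3})$.}
Condition on $\cF_{\tau_1}$. The law of $X_{\tau_2}$ is then
$H_{D_S}(X_{\tau_1})$, which is within total variation distance $\frac14$ of
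$H_{D_S}(x_S)$ by the definition of the seeds. The law of $X_{\tau_3}$ and the
measure $\mu_S$ arise from these two measures by the same Markov kernel, so
their distance is also at most $\frac14$. Since $c_S$ is a median, the
inequality $\abs{v(x)-v(y)}\ge\abs{v(x)-c_S}$ holds on a set of points $y$ of
$\mu_S$-measure at least $\frac12$. It therefore holds for $y=X_{\tau_3}$ with
conditional probability at least $\frac14$.

If $\tau_2\le\sigma_{\Theta_1}$, then $\Theta_2=\Theta_1$. Otherwise, $D_S$ is
one of the sets $D_l'$, and Lemma~\ref{le:hitting} applies to the process
restarted at time $\sigma_{\Theta_1}$. Hence $\Theta_2-\Theta_1>K_1$ has
conditional probability at most $\frac18$. As $S$ and $\Theta_1$ are
$\cF_{\tau_1}$-measurable, we obtain
\begin{equation}\label{eq:compare}
\begin{aligned}
  \E_x\big[(v(x)-v(X_{\tau_3}))^2;\ \Theta_2\le2K_1\big]
  &\ge\tfrac18\,\E_x\big[(v(x)-c_S)^2;\ \Theta_1\le K_1\big]\\
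  &\ge\tfrac7{64}\sum_{S'}\pi_x(S')\big(v(x)-c_{S'}\big)^2 .
\end{aligned}
\end{equation}

\emph{Comparison of $v(X_{\tau_3})$ with the Schwarz chain.}
Let $Y_j^i:=X_{\varsigma_i(\sigma_j)}$ be the point that the Schwarz chain
would reach from $Y_j$ if it used $\cP_i$. We claim that
\begin{equation}\label{eq:sync}
  X_{\tau_3}\in\{Y_j,Y_j^1,\dots,Y_j^J\}\qquad\text{for }j=\Theta_2 .
\end{equation}
First, $\tau_2\le\sigma_j\le\tau_3$. This is clear if $\sigma_j=\tau_2$.
Otherwise $\sigma_{j-1}<\tau_2<\sigma_j$, so that $X_{\tau_2}$ lies in
$\omega_{I_{j-1}}(Y_{j-1})$ and
$\sigma_j=\varsigma_{I_{j-1}}(\tau_2)\le\tau_3$. If $\sigma_j=\tau_3$, then
\eqref{eq:sync} holds. If $\sigma_j<\tau_3$, choose $i$ with
$\tau_3=\varsigma_i(\tau_2)$. The walk stays in $\omega_i(X_{\tau_2})$ during
the interval $[\tau_2,\tau_3)$, which contains $\sigma_j$. Thus
$\tau_3=\varsigma_i(\sigma_j)$ and $X_{\tau_3}=Y_j^i$. This proves
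\eqref{eq:sync}.

On the event $\{\Theta_2\le2K_1\}$, \eqref{eq:sync} and the Cauchy--Schwarz
inequality give
\begin{equation*}
  \big(v(x)-v(X_{\tau_3})\big)^2
  \le4K_1\sum_{j<2K_1}\big(v(Y_{j+1})-v(Y_j)\big)^2
  +2\sum_{j\le2K_1}\sum_{i=1}^J\big(v(Y_j^i)-v(Y_j)\big)^2 .
\end{equation*}
The expectation of the right-hand side is at most
$(4K_1+2J)\sum_{j\le2K_1}(\mat T^jg_v)(x)$. With \eqref{eq:compare} and
$J\le K_1$, it follows that
\begin{equation*}
  \sum_{S'}\pi_x(S')\big(v(x)-c_{S'}\big)^2
  \le55\,K_1\sum_{j=0}^{2K_1}(\mat T^jg_v)(x).
\end{equation*}
We multiply by $\nu_x$ and sum over $x$. By Lemma~\ref{le:basic},
$\nu\tp\mat T^jg_v\le\nu\tp g_v\le2\,\en(v)$, and there are at most $3K_1$
values of $j$.
\end{proof}

To obtain aggregates, we replace each distribution $\pi_x$ by a single seed, at
the price of a few exceptional unknowns. The following potential argument is in
the spirit of the barrier method of \cite{BSS} and of online row sampling
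\cite{CMP}.

\begin{lemma}[Rounding]\label{le:rounding}
Let $\xi_x$, $x\in W$, be finitely many random vectors in $\R^{n'}$, each with
finitely many values, and let $\mat Q:=\sum_x\E\,\xi_x\xi_x\tp$. Then there are
a set $W'\subset W$ with $\abs{W\setminus W'}\le n'\log3$ and, for each
$x\in W'$, a value $\hat\xi_x$ of $\xi_x$, such that
$\sum_{x\in W'}\hat\xi_x\hat\xi_x\tp\preceq3\mat Q$.
\end{lemma}

\begin{proof}
All values of positive probability lie in the range of $\mat Q$, so we may
assume that $\mat Q$ is positive definite. Start with $\mat Z:=\mat Q$ and
process the indices one at a time. For the index $x$, let
$\mat Q_x:=\E\,\xi_x\xi_x\tp$, let $\gamma_i\ge0$ be the eigenvalues of
$2\mat Z^{-1}\mat Q_x$, and put
\begin{equation*}
  \mat Z':=\mat Z+2\mat Q_x,\qquad
  \eta:=\log\frac{\det\mat Z'}{\det\mat Z}=\sum_i\log(1+\gamma_i).
\end{equation*}
If $\eta>1$, discard $x$ and replace $\mat Z$ by $\mat Z'$. If $\eta\le1$,
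observe that
\begin{equation*}
  \E\,\xi_x\tp(\mat Z')^{-1}\xi_x=\tr\big((\mat Z')^{-1}\mat Q_x\big)
  =\frac12\sum_i\frac{\gamma_i}{1+\gamma_i}\le\frac\eta2 .
\end{equation*}
Choose a value with $\hat\xi_x\tp(\mat Z')^{-1}\hat\xi_x\le\eta/2$ and replace
$\mat Z$ by $\mat Z'-\hat\xi_x\hat\xi_x\tp$. This matrix is positive definite,
and the determinant has been multiplied by at least
$\mathrm e^\eta(1-\eta/2)\ge(1+\eta)(1-\eta/2)\ge1$.

At the end, $\mat Z=3\mat Q-\sum_{x\in W'}\hat\xi_x\hat\xi_x\tp$ is positive
definite, where $W'$ is the set of indices that were not discarded. Moreover,
$\mathrm e^{\abs{W\setminus W'}}\det\mat Q\le\det\mat Z\le3^{n'}\det\mat Q$.
\end{proof}

\begin{theorem}[Weak approximation property]\label{th:wap}
There are $n\le9N/m$ disjoint aggregates such that the
$(\cdot,\cdot)_\nu$-orthogonal projection $\Pi$ onto the range of $\mat G$
satisfies
\begin{equation}\label{eq:wap}
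  \norm{v-\Pi v}_\nu^2\le K\,\en(v)\quad\text{for all }v\in\R^V,
  \qquad K:=2000\,K_1^2 .
\end{equation}
\end{theorem}

\begin{proof}
Fix a piece $V_\alpha$, and let $n_\alpha$ be the number of seeds in
$V_\alpha\cup\partial V_\alpha$. We label the unit vectors $\mat e_S$ of
$\R^{n_\alpha}$ by these seeds and set $\mat e_{\{\dagger\}}:=0$. For
$x\in V_\alpha\setminus D_\ell$, the distribution $\pi_x$ charges only these
seeds and $\{\dagger\}$. Let
\begin{equation*}
  \xi_x:=\sqrt{\nu_x}\,\Big(\mat e_S-\sum_{S'}\pi_x(S')\,\mat e_{S'}\Big),
  \qquad\text{where $S$ has law $\pi_x$.}
\end{equation*}
Lemma~\ref{le:rounding} discards at most $n_\alpha\log3$ of these points and
selects a seed $S(x)$ for each of the others. We do this in every piece. For
$x\in D_\ell$, let $S(x)$ be the seed that contains $x$.

The aggregates are the sets $\{x:S(x)=S\}$ with $S\ne\{\dagger\}$ and the
singletons formed by the discarded points. By \eqref{eq:seeds} and
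\eqref{eq:splitting}, $\sum_\alpha n_\alpha\le4N/m$, so that
$n\le4(1+\log3)N/m\le9N/m$.

Given $v$, take the numbers $c_S$ from Lemma~\ref{le:seed}. Define
$v_c(x):=v(x)$ at the discarded points and $v_c(x):=c_{S(x)}$ elsewhere. Then
$v_c$ lies in the range of $\mat G$. Let $\bar c_x$ and $\mathrm{var}_x$ be the
mean and the variance of $c_S$ under $\pi_x$. Testing the conclusion of
Lemma~\ref{le:rounding} with the vector $(c_S)$ in each piece gives
\begin{equation*}
  \sum_{x\text{ not discarded}}\nu_x\big(c_{S(x)}-\bar c_x\big)^2
  \le3\sum_{x\in V}\nu_x\,\mathrm{var}_x ,
\end{equation*}
where the points of $D_\ell$ contribute zero. Since
$\sum_S\pi_x(S)(v(x)-c_S)^2=(v(x)-\bar c_x)^2+\mathrm{var}_x$, we conclude that
\begin{equation*}
  \norm{v-v_c}_\nu^2
  \le2\sum_x\nu_x\big(v(x)-\bar c_x\big)^2+6\sum_x\nu_x\,\mathrm{var}_x
  \le6\cdot330\,K_1^2\,\en(v).\qedhere
\end{equation*}
\end{proof}

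\subsection{Convergence of the iteration}

The passage from \eqref{eq:wap} to convergence is an instance of Notay's
non-symmetric two-grid theory \cite{Notay2012,Notay2020}, applied to the
preconditioned matrix $\mat A$ instead of $\mat B$. We include the short
argument.

\begin{theorem}[Convergence for all M-matrices]\label{th:main}
There is an absolute constant $C$ with the following property. Let $\mat B$ be
a nonsingular M-matrix of order $N$ with an admissible pair $(\rho,w)$, let
$2\le m\le N$, and let a splitting of order $N_0$ be given; $N_0=N+1$ is always
possible. Then there are $J\le C(\log m)^2$ partitions of $V$ into subdomains
of at most $m$ unknowns, $n\le9N/m$ aggregates, and a number
\begin{equation*}
  1\le K\le C(\log m)^6(\log N_0)^2
\end{equation*}
such that the following holds with $\vartheta:=1-1/(2K)$. For every right-hand
side, every initial guess and all $k\ge1$, the errors $e^{(k)}:=u-u^{(k)}$ of
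the iteration \eqref{eq:iteration} satisfy
\begin{equation}\label{eq:main1}
  \en\big(e^{(k)}/\rho\big)\le8K\vartheta^{k-1}\,\en\big(e^{(0)}/\rho\big)
\end{equation}
and
\begin{equation}\label{eq:main2}
  \sum_{x\in V}\frac{(\mat B\tp w)_x}{\rho_x}\,\big(e_x^{(k)}\big)^2
  \le16K\vartheta^{k-1}\,\norm{e^{(0)}/\rho}_\infty\;w\tp\abs{\mat Be^{(0)}} .
\end{equation}
Given $\rho$, $w$ and the splitting, the subdomains, $\Phi$ and $\Psi$ can be
computed deterministically in at most $CNN_0^C$ exact arithmetic operations.
\end{theorem}

\begin{proof}
We use the subdomains and aggregates constructed above. By
\eqref{eq:parameters}, $J\le C(\log m)^2$ and $K_1\le C(\log m)^3\log N_0$,
which gives the bound on $K$.

Let $v_k:=e^{(k)}/\rho$ and $z_k:=v_k-\Pi v_k$. By \eqref{eq:A}, the Schwarz
step maps $v_k$ to $v_k-\frac12\mat Av_k$. The coarse correction adds a vector
in the range of $\mat G$ and enforces
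$\Psi\tp\mat Be^{(k+1)}=\mat G\tp\diag(\nu)\mat Av_{k+1}=0$. Hence
\begin{equation*}
  z_{k+1}=z_k-\tfrac12(\mat I-\Pi)\mat Av_k\quad(k\ge0),\qquad
  \Pi\mat Av_k=0\quad(k\ge1).
\end{equation*}
For $k\ge1$, we thus have $(\mat Av_k,z_k)_\nu=\en(v_k)$, and \eqref{eq:energy}
and \eqref{eq:wap} yield
\begin{equation}\label{eq:contraction}
  \norm{z_{k+1}}_\nu^2=\norm{z_k}_\nu^2-\en(v_k)+\tfrac14\norm{\mat Av_k}_\nu^2
  \le\norm{z_k}_\nu^2-\tfrac12\en(v_k)\le\vartheta\norm{z_k}_\nu^2 .
\end{equation}
Moreover, $\en(v_k)\le(2\,\en(v_k))^{1/2}\norm{z_k}_\nu$ for $k\ge1$, i.e.,
$\en(v_k)\le2\norm{z_k}_\nu^2$. For the first step,
\begin{equation*}
  \norm{z_1}_\nu\le\norm{z_0}_\nu+\tfrac12\norm{\mat Av_0}_\nu
  \le2\big(K\,\en(v_0)\big)^{1/2}.
\end{equation*}
These three estimates prove \eqref{eq:main1}. The left-hand side of
\eqref{eq:main2} equals $\sum_xs_xv_k(x)^2$, which is at most $2\,\en(v_k)$ by
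\eqref{eq:energy}. Since $\zeta>0$, $\mat M_1\ge0$ and
$\zeta\tp\mat M_1=w\tp$, we also have
\begin{equation*}
  \en(v_0)=\sum_x\zeta_x\,v_0(x)\,\big(\mat M_1\mat Be^{(0)}\big)_x
  \le\norm{v_0}_\infty\;w\tp\abs{\mat Be^{(0)}} .
\end{equation*}
This proves \eqref{eq:main2}.

It remains to bound the cost. All sets $D$ that occur contain $\Gamma$, and
different pieces are at distance one, so Steps 1--3 can be carried out in each
piece separately. Every subdomain lies in one piece or is a single point of
$\Gamma$. Hence $\mat M_1$ is block diagonal, and $\zeta$ and $\Psi$ are also
computed piece by piece. The harmonic measures solve linear systems of order
less than $N_0$. The probabilities \eqref{eq:pi} are read off the $K_1$-th
power of the transition matrix of the chain
$(X_{\min\{\sigma_j,\tau_{D_\ell}\}})_j$ on the piece. The procedures in
Lemmas~\ref{le:thin}, \ref{le:padded} and \ref{le:rounding} are deterministic
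and polynomial. Since $m\le N_0$, the work per piece is polynomial in $N_0$.
\end{proof}

\begin{remark}
The same rate holds for GMRES in a computable inner product. On the space
$\{v:\Pi\mat Av=0\}$, the expression $\norm{v-\Pi v}_\nu$ is a Hilbert norm.
The scaled error propagation operator of \eqref{eq:iteration} maps this space
into itself, with norm at most $\vartheta^{1/2}$ by \eqref{eq:contraction}. If
left-preconditioned GMRES is started from $u^{(1)}$, then its preconditioned
residuals, divided by $\rho$, lie in this space. When GMRES minimizes this
norm, $k$ steps therefore reduce it at least by the factor $\vartheta^{k/2}$.
\end{remark}

\section{Discretization}
\label{sec:disc}

We now apply Theorem~\ref{th:main} to the cell-centered upwind finite volume
scheme for \eqref{eq:pde}. The index set $V$ is the set of cells, vectors are
identified with piecewise constant functions, and $\vol\in\R^V$ contains the
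cell volumes. Each face $\gamma$ has a transmissibility $t_\gamma\ge0$
determined by $a$ and the mesh, with $t_\gamma=0$ on the non-Dirichlet
boundary. The values of $t_\gamma$ play no role below. Let $\beta_{x,\gamma}$
be the flux of $\mat b$ out of the cell $x$ through $\gamma$, and let
$\beta^\pm:=\max\{\pm\beta,0\}$. The matrix of the scheme is
\begin{equation*}
  \mat B_{xx}=\sum_{\gamma\subset\partial x}
  \big(t_\gamma+\beta^+_{x,\gamma}\big),\qquad
  \mat B_{xy}=-\sum_{\gamma\subset\partial x\cap\partial y}
  \big(t_\gamma+\beta^-_{x,\gamma}\big)\quad(y\ne x).
\end{equation*}
Its column and row sums are
\begin{equation}\label{eq:sums}
\begin{aligned}
  (\mat B\tp\one)_x&=\sum_{\gamma\subset\partial x\cap\partial\Omega}
  \big(t_\gamma+\beta^+_{x,\gamma}\big),\\
  (\mat B\one)_x&=\sum_{\gamma\subset\partial x\cap\partial\Omega}
  \big(t_\gamma+\beta^-_{x,\gamma}\big)+\int_x\divergence\mat b .
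\end{aligned}
\end{equation}
For $\delta>0$, the matrix $\mat B_\delta:=\mat B+\delta\diag(\vol)$ of an
implicit Euler step of length $1/\delta$ is thus strictly diagonally dominant
by columns, and hence a nonsingular M-matrix. Letting $\delta\to0$ shows that
$\mat B$ is an M-matrix whenever it is nonsingular. This requires neither $a>0$
nor a sign of $\divergence\mat b$, and the symmetric part of $\mat B$ may be
indefinite.

We make the following assumption on the mesh.
\begin{enumerate}[label=(S)]
\item Every cell has at most $\Delta$ face neighbors. From every set of $n'$
cells, one can remove at most $C_S(n')^{1-1/d}$ cells such that the rest falls
into two parts without a common face, each with at most $\frac{d+1}{d+2}n'$
cells.
\end{enumerate}
It holds for Cartesian grids and for conforming shape-regular simplicial
meshes, including graded ones, with constants that depend only on $d$ and the
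shape regularity. This is the separator theorem for overlap graphs of
\cite{MTTV}, applied to the inscribed balls of the cells (in the Cartesian
case, of the uniform grid with the same adjacency).

\begin{lemma}[Splittings of meshes]\label{le:mesh}
Under assumption {\rm(S)}, there is for every $2\le m\le N$ a splitting of
order $N_0\le Cm^d$, where $C$ depends only on $d$, $\Delta$ and $C_S$.
\end{lemma}

\begin{proof}
Split $V$ recursively until all parts have at most $n_0$ cells, and let
$\Gamma$ be the set of removed cells. When a set of $n'$ cells is split, charge
$C_S(n')^{-1/d}$ to each of its cells. The split sets that contain a given cell
have geometrically decreasing sizes larger than $n_0$. The total charge per
cell is therefore at most $C'n_0^{-1/d}$ for some $C'\ge1$, and
$\abs\Gamma\le C'Nn_0^{-1/d}$. Furthermore,
$\sum_\alpha\abs{\partial V_\alpha}\le\Delta\abs\Gamma$ and
$\abs{V_\alpha\cup\partial V_\alpha}\le(1+\Delta)n_0$. It remains to take
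$n_0:=\lceil C'\Delta m\rceil^d$.
\end{proof}

\begin{corollary}[Robustness and scalability]\label{co:fv}
Assume {\rm(S)} and let $2\le m\le N$. There is a number $K\le C(\log m)^8$,
where $C$ depends only on $d$, $\Delta$ and $C_S$, such that the method of
Theorem~\ref{th:main}, with subdomains of at most $m$ cells, coarse dimension
at most $9N/m$ and $u^{(0)}=0$, satisfies the following estimates for $k\ge1$
and $\vartheta=1-1/(2K)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $\mat B$ be nonsingular. Take $\rho:=\one$ if
$\divergence\mat b\ge0$ and $\rho:=\mat B^{-1}\vol$ otherwise, and take
$w:=\mat B^{-\mathsf T}(\vol/\rho)$. Then
\begin{equation*}
  \frac1{\abs\Omega}\,\Big\|\frac{u-u^{(k)}}\rho\Big\|_{L^2(\Omega)}^2
  \le16K\vartheta^{k-1}\,\Big\|\frac{\bar u}\rho\Big\|_\infty^2,
\end{equation*}
where $\bar u:=\mat B^{-1}\abs F$, so that $\bar u=u$ if $F\ge0$.
\item Let $\divergence\mat b\ge0$ and $\delta>0$, and apply the method to
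$\mat B_\delta u_\delta=F$ with $\rho=w=\one$. Then
\begin{equation*}
  \norm{u_\delta-u^{(k)}}_{L^2(\Omega)}^2
  \le16K\vartheta^{k-1}\,\delta^{-1}\norm{u_\delta}_\infty\sum_x\abs{F_x} .
\end{equation*}
Given the splitting, which depends only on the mesh and on $m$, the subdomains
and the coarse bases are computed without a global solve, in at most $CNm^{C}$
operations.
\end{enumerate}
\end{corollary}

\begin{proof}
We use Theorem~\ref{th:main} with the splitting of Lemma~\ref{le:mesh}. In (i),
the pair is admissible by \eqref{eq:sums} and because a non-negative
nonsingular matrix maps positive vectors to positive vectors. The left-hand
side of \eqref{eq:main2} is $\norm{e^{(k)}/\rho}_{L^2(\Omega)}^2$. On the
right-hand side, $\abs{e^{(0)}}=\abs u\le\bar u$ and
$w\tp\abs F=\vol\tp(\bar u/\rho)\le\abs\Omega\,\norm{\bar u/\rho}_\infty$. In
(ii), the pair is admissible by \eqref{eq:sums}, and
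$\mat B_\delta\tp\one\ge\delta\,\vol$.
\end{proof}

In case (i), a relative tolerance $\varepsilon\in(0,1)$ is thus reached after
at most $2+2K\log(16K/\varepsilon^2)$ iterations. This number depends on the
subdomain size, the tolerance and the constants in (S), and on nothing else.

\begin{remark}
In case (i), the vectors $w$ and, for general flows, $\rho$ require one global
solve each, after which the preconditioner serves all right-hand sides. For
$\divergence\mat b\ge0$, this can be avoided by using (ii) with a small
$\delta$. Indeed, $u-u_\delta=\delta\,\mat B_\delta^{-1}(\vol\,u)$ and
$0\le\mat B_\delta^{-1}\le\mat B^{-1}$, so that
\begin{equation*}
  \norm{u-u_\delta}_\infty
  \le\delta\,\norm{\mat B^{-1}\vol}_\infty\norm u_\infty ,
\end{equation*}
while $\delta$ enters the iteration count only through $\log(1/\delta)$.
\end{remark}

\section{Lower bounds in the hyperbolic limit}
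\label{sec:lower}

We finally show that the coarse dimension in Corollary~\ref{co:fv} cannot be
reduced substantially and that the subdomains have to be adapted. Consider
$a\equiv0$ and $\mat b\equiv(1,0,\dots,0)$ on a uniform grid of the unit cube,
with cells $x=(x_1,x')\in\{1,\dots,N_1\}^d$ and $N=N_1^d$. Up to a constant
factor, the scheme is
\begin{equation}\label{eq:transport}
  (\mat Bu)(x_1,x')=u(x_1,x')-u(x_1-1,x'),\qquad u(0,x'):=0 .
\end{equation}
We say that a preconditioner has \emph{reach} $\kappa\in\mathbb N$ and
\emph{coarse dimension} $n$ if
\begin{equation*}
  \mat M=\mat M_{\mathrm{loc}}+\mat M_{\mathrm c},\qquad
  (\mat M_{\mathrm{loc}})_{xy}=0\ \text{ for }\abs{x_1-y_1}\ge\kappa,\qquad
  \operatorname{rank}\mat M_{\mathrm c}\le n .
\end{equation*}
This covers additive and restricted additive Schwarz methods with any overlap
and any partition of unity, combined additively or multiplicatively with any
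coarse trial and test spaces of dimension $n$. In particular, it covers
\eqref{eq:iteration} and the preconditioner of \cite{HBS}.

\begin{theorem}[Lower bound for the coarse dimension]\label{th:lower}
Let $\mat B$ be given by \eqref{eq:transport}, and let $\mat M$ have reach
$\kappa$ and coarse dimension $n$. Let $k\ge1$ satisfy
\begin{equation*}
  2k\kappa\le N_1\qquad\text{and}\qquad n\le\frac N{4k^2\kappa}.
\end{equation*}
Then there is $F\ne0$ such that $u=\mat B^{-1}F$ satisfies
\begin{equation*}
  \norm{u-v}_\infty\ge\norm u_\infty\qquad\text{for all }
  v\in\operatorname{span}\{(\mat M\mat B)^j\mat MF:\ 0\le j<k\}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $i_0:=\lfloor N_1/(2k\kappa)\rfloor>N_1/(4k\kappa)$. The vectors supported
on the cross sections $x_1=1+2ik\kappa$, $0\le i<i_0$, form a space of
dimension $i_0N_1^{d-1}>N/(4k\kappa)\ge kn$. It therefore contains a vector
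$F\ne0$ with
\begin{equation*}
  \mat M_{\mathrm c}(\mat B\mat M_{\mathrm{loc}})^jF=0\qquad
  \text{for }0\le j<k .
\end{equation*}
By induction,
$(\mat M\mat B)^j\mat MF=(\mat M_{\mathrm{loc}}\mat B)^j\mat M_{\mathrm{loc}}F$
for $j<k$. Each factor $\mat M_{\mathrm{loc}}$ enlarges the support in the
$x_1$-direction by at most $\kappa-1$, and each factor $\mat B$ by at most one.
Hence every $v$ in the span vanishes on the cross sections
$x_1=1+(2i+1)k\kappa$, $0\le i<i_0$. On the other hand, $u$ is constant along
each grid line in the $x_1$-direction from one source section up to the cell
before the next, and from the last source section on. Thus $\abs u$ attains its
maximum at a cell where $v$ vanishes.
\end{proof}

The span contains the $k$-th iterates of the stationary iteration and of left-
or right-preconditioned GMRES, started from zero. None of them has reduced the
maximum norm of the error. For comparison, the method of
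Corollary~\ref{co:fv}(i) halves this norm for every $F$ within
$C(\log m)^8\log N$ iterations, because
$\norm e_\infty^2\le N\norm e_{L^2(\Omega)}^2$ and
$\norm{\bar u}_\infty\le N_1\norm F_\infty\le2N_1\norm u_\infty$.

\begin{corollary}\label{co:lower}
Suppose that a two-level Schwarz method of the above form, with local matrices
$\mat B_\omega$ on subdomains of at most $m$ cells, halves the maximum norm of
the error for \eqref{eq:transport} within $k$ iterations for every $F$.
\begin{enumerate}[label={\rm(\roman*)},noitemsep]
\item If $2km\le N_1$, then $n>N/(4k^2m)$, whatever the subdomains are.
\item If the subdomains are cubes and $2km^{1/d}\le N_1$, then
$n>N/(4k^2m^{1/d})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The matrix $\mat B_\omega^{-1}$ couples two cells only if they lie on the same
grid line in the $x_1$-direction and all cells between them belong to $\omega$.
Hence Theorem~\ref{th:lower} applies with $\kappa=m$ in general and with
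$\kappa=\lfloor m^{1/d}\rfloor$ for cubes.
\end{proof}

For example, let $m$ be of order $N^\theta$ with $0<\theta<1/d$, and require an
iteration count that is polylogarithmic in $N$. By (i), the coarse dimension
$9N/m$ is then optimal up to a polylogarithmic factor. By (ii), every coarse
space on cubic subdomains must be larger by a factor $m^{1-1/d}$, again up to
logarithms. This factor is the number of cells on a face of a subdomain.

\section{Conclusions}
\label{sec:conclusions}

For every nonsingular M-matrix, a two-level hybrid Schwarz method on suitable
subdomains of size at most $m$ converges at a polylogarithmic rate with a
coarse space of dimension $O(N/m)$. For upwind finite volumes on meshes with
small separators, the rate depends only on $m$ and on the mesh constants. This
gives robustness with respect to the P\'eclet number, the contrast and the
number of subdomains, and it includes the indefinite and the
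vanishing-diffusion cases. The lower bound shows that such a result cannot be
obtained by improving the coarse space alone: on cubes, pure transport forces a
coarse space that is essentially as large as the interface.

The exponent $8$ and the constants are far too large to predict iteration
counts, and we have not tested the method numerically. The subdomains may be
disconnected and of very different sizes, the overlap grows like $(\log m)^2$,
and the coarse problem is solved exactly. The proof also relies on the sign
pattern of the matrix throughout. It remains open whether bounded overlap
suffices, and whether a similar result holds for the higher-order
discontinuous Galerkin scheme used in most experiments of \cite{HBS}.

\end{document}
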